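# The Space Complexity of Feature Unlearning for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model may have to stop using some of its input features after the training data have been discarded. For ridge regression in $d$ dimensions, the retrained model can be recovered from the Hessian, which takes order $d^2$ memory. In this work, we determine when that much memory is needed. Suppose that up to $k$ features may be deleted, that $\kappa$ bounds the $k$-sparse eigenvalues of the Gram matrix in units of the ridge penalty, and that the retrained parameters are required to accuracy $\varepsilon$. Up to a logarithmic factor, the optimal number of bits is
$$d\cdot\min\Big\{d,\ \Big[\tfrac1\varepsilon\tbinom{k+m}{k}\Big]^{\Theta(1)}\Big\},\qquad m=\lceil\sqrt\kappa\log(1/\varepsilon)\rceil .$$
For each fixed $k$ we obtain the exact exponents: the memory is $\widetilde\Theta(d\min\{d,\kappa^k/\varepsilon^2\})$. Thus memory linear in $d$ suffices for fixed $k,\kappa,\varepsilon$, while $O(\log d)$ deletions at condition number $O(\log^2 d)$ already require $\Omega(d^2)$ bits. The upper bounds are attained in polynomial time by storing selected columns of the inverse Hessian. We prove the same bounds for the deletion of samples.

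## 1 Introduction

Predictive models often outlive the right to use the information they were trained on. An attribute may be declared sensitive, a sensor may be retired, or a provider may withdraw its columns from a shared table. Machine unlearning [CY15] asks for the model that would have been trained without the withdrawn information. When the training set is no longer available, this model must be computed from a summary written before the request was known. The size of that summary is a basic cost of supporting deletion.

The standard methods correct the trained parameters by a Newton step. This approach has been developed for deleting samples [GGHM20, SAKS21] and for deleting features [WPWR23]. For quadratic losses it is exact, and it goes back at least to network pruning [HS93]. A linear correction of the full model is also used in place of retraining to estimate variable importance [GSWR22]. Without access to the data, a Newton step requires a stored $d\times d$ matrix, as in [SAKS21]. An alternative stores a $d$-dimensional vector for every deletable item [QZTW25], which for features is again quadratic.

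Less is known about how much memory is necessary. The space complexity of exact sample deletion has been studied for concept classes and realizability testing [GKK+23, CGR+25]. Recent work [RSS26] shows that unlearning samples can require more information than the trained model contains, including in an instance of ridge regression. Approximating every value of a positive semidefinite quadratic form takes $\Omega(d^2)$ bits [ACK+16], but a small deletion request is a much more limited query. These results leave open whether approximate unlearning needs the Hessian, and how the answer depends on the request size, the regularization and the accuracy. We know of no earlier matching bounds in these parameters.

In this work, we answer the question for ridge regression. We show that there is a set $H$ of features, of size independent of $d$ and of the sample size, such that deleting any set $T$ of at most $k$ features has almost the same effect as deleting $T\cap H$. It is therefore enough to store the Newton corrections for $H$. This set cannot be read from the trained coefficients, since an unused feature can become important after other deletions. We find it by measuring importance under random deletions at a random rate. We then construct data sets on which different requests expose different hidden vectors, so that any summary must remember them all.

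In summary, we give **upper and lower bounds on the memory needed to unlearn features, which match up to logarithms for each fixed request size, and up to a constant in the exponent of the per-feature cost for all request sizes**.

## 2 Notation and Preliminaries

The data are a matrix $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$ with $\|y\|\le1$. Any factor $1/n$ in the loss is absorbed into $X$ and $y$. We reduce to ridge penalty $\lambda=1$ by dividing $X$ by $\sqrt\lambda$ and multiplying the parameters by $\sqrt\lambda$. The objective is then
$$F(v)=\|y-Xv\|^2+\|v\|^2 .$$
Its minimizer $\theta$ is the *full model*. For $R\subseteq[d]$, the *reduced model* $\theta^{(R)}$ minimizes $F$ subject to $v_R=0$.

Write $A=I+X^\top X$, $P=A^{-1}$ and $\|v\|_A^2=v^\top Av$. Since $F(v)=F(\theta)+\|v-\theta\|_A^2$, the reduced model is the $A$-orthogonal projection of $\theta$ onto $\{v:v_R=0\}$.

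We call the data *admissible* if $\|X_T\|_{\rm op}^2\le\kappa$ for every set $T$ of at most $k$ columns. For example, if the columns have unit norm before rescaling, then $\kappa=k/\lambda$ is valid whatever their correlations. Admissible data satisfy
$$A\succeq I,\qquad \|\theta\|_A\le1,\qquad A_{TT}\preceq(1+\kappa)I\quad\text{for }|T|\le k. \tag{1}$$

We write $D_R$ for the diagonal projection onto the coordinates in $R$, and we identify sets with their indicator vectors. For a vector-valued function $f$ on subsets of $[d]$, let
$$\partial_jf(R)=f(R\cup\{j\})-f(R\setminus\{j\}).$$
The degree of $f$ is the degree of its multilinear extension. Logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 Unlearning Features

An *unlearning scheme with $M$ bits* consists of an encoder and a decoder, which may share random bits. The encoder maps $(X,y)$ to a string in $\{0,1\}^M$. The decoder maps this string and a request $T$ with $|T|\le k$ to a vector $\hat\theta$ with $\hat\theta_T=0$. For every admissible data set and every request, we require
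$$\|\hat\theta-\theta^{(T)}\|\le\varepsilon \tag{2}$$
with probability at least $2/3$. Let $M(d,k,\kappa,\varepsilon)$ be the least $M$ for which such a scheme exists.

**Example 3.1.** Let $y=(1,0)^\top$, and let $X$ have columns $(1,1)^\top$, $(1,2)^\top$, $(1,2)^\top$. Then
$$\theta=\theta^{(\{2\})}=(\tfrac13,0,0),\qquad \theta^{(\{1\})}=(0,\tfrac1{11},\tfrac1{11}),\qquad \theta^{(\{1,2\})}=(0,0,\tfrac16).$$
Deleting feature 2 has no effect on the full model, but it matters once feature 1 is gone.

Our scheme combines the following two standard methods.

### 3.1 Dropout

The cheapest method stores $\theta$ and sets the requested coefficients to zero. It needs only one vector. However, the remaining coefficients cannot compensate for the deleted ones, and Example 3.1 shows that the error can be a constant.

### 3.2 Newton Correction

At the other extreme, storing $P$ gives every reduced model by a classical formula.

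**Proposition 3.2.** *Under (1), for every $R$,*
$$\theta^{(R)}=\theta-P_{\cdot R}(P_{RR})^{-1}\theta_R,\qquad \|\theta^{(R)}-\theta\|_A\le1. \tag{3}$$
*If $|R|\le k$, then the eigenvalues of $P_{RR}$ lie in $[1/(1+\kappa),1]$.*

A request uses only its own columns of $P$. The difficulty is that the encoder does not know the request.

### 3.3 Dropout vs. Newton Correction for One Feature

When $k=1$, the two methods are easy to combine. Dropout is feasible for the reduced problem, so $\|\theta^{(\{j\})}-\theta\|_A^2\le(1+\kappa)\theta_j^2$. At most $(1+\kappa)/\varepsilon^2$ features can therefore move the model by more than $\varepsilon$, and only their columns need to be stored. For larger $k$, we must also find the features that become important after other deletions.

## 4 Partial Correction

We store the columns of $P$ indexed by a set $H$. On request $T$, we apply the Newton correction to $T\cap H$ and dropout to the rest.

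To choose $H$, we first replace retraining by a low-degree surrogate. Let
$$m=\lceil\sqrt\kappa\log(1/\varepsilon)\rceil,\qquad a=\frac1{1+\kappa},\qquad \chi(x)=\frac{\mathsf T_m\big(\frac{1+a-2x}{1-a}\big)}{\mathsf T_m\big(\frac{1+a}{1-a}\big)},\qquad q(x)=\frac{1-\chi(x)}{x},$$
where $\mathsf T_m$ is the Chebyshev polynomial. As $\chi(0)=1$, the function $q$ is a polynomial of degree $m-1$. Define
$$W_R=P^{1/2}D_RP^{1/2},\qquad f(R)=-q(W_R)P^{1/2}D_R\theta. \tag{4}$$
This is the result of $m$ accelerated steps towards $A^{1/2}(\theta^{(R)}-\theta)$, starting at the full model.

Next, draw $p$ uniformly from $[0,1]$, and put each feature in $R$ independently with probability $p$. Form $R'$ from $R$ by redrawing each membership indicator from Bernoulli$(p)$, independently with probability $1/k$. The *score* of feature $j$ is
$$s_j=\mathbb E\,\langle\partial_jf(R),\partial_jf(R')\rangle. \tag{5}$$
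For fixed $p$, this is a noise-stable influence in the sense of [O'D14]. The uniform average over $p$ is the one in Owen's formula for the Shapley value [Owe72].

We keep the features whose score exceeds approximately $\tau$, where
$$K=\sum_{l=0}^{\min(k,m)-1}\binom{k-1}{l}\frac{m^{2l+2}}{l!\,(l+1)!},\qquad \tau=\frac{\varepsilon^2}{16e\,k^2K},\qquad h=\frac{100\,k\log m}{\tau}. \tag{6}$$
We will show that at most $h$ features are kept.

### 4.1 Theoretical Guarantee

We have not optimized the numerical constants in the following range.

**Assumption 4.1.** $d\ge24$, $1\le k\le d$, $\kappa\ge12$ and $0<\varepsilon\le10^{-6}$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Write $M=M(d,k,\kappa,\varepsilon)$ and $\Gamma=\binom{k+m}{k}/\varepsilon$. Then*
$$c\,d\min\{d,\Gamma^{c}\}\ \le\ M\ \le\ C\,d\min\{d,\Gamma^{8}\}\log\frac{k\kappa}{\varepsilon}, \tag{7}$$
*and*
$$c\,d\min\Big\{d,\frac1{\varepsilon^2}\Big(\frac{\kappa}{12k^2}\Big)^k\Big\}\ \le\ M\ \le\ C\,d\min\Big\{d,\frac{k^3(2m^2)^k\log m}{\varepsilon^2}\Big\}\log\frac{k\kappa}{\varepsilon}. \tag{8}$$

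*Algorithm 1 attains both upper bounds. With probability at least $1-\delta$, it satisfies (2) for all requests simultaneously.*

*The lower bounds hold even if $\|X\|_{\rm op}^2\le\kappa$ and the decoder receives the full model, the response and the deleted columns for free.*

The theorem has three notable consequences.

- For fixed $k$, the memory is $d\min\{d,\kappa^k/\varepsilon^2\}$ up to factors polylogarithmic in $\kappa/\varepsilon$. Each additional deletion costs a factor of about $\kappa$.
- For fixed $\kappa$ and $k\ge m^2$, the memory per feature is $k^{\Theta(\log(1/\varepsilon))}$ until it reaches order $d$.
- For $\varepsilon=10^{-6}$, $k=\lceil C\log d\rceil$ and $\kappa=k^2$, the memory is $\Omega(d^2)$. Hence no scheme uses $d^{2-\beta}\,\mathrm{poly}(k,\kappa,1/\varepsilon)$ bits for any fixed $\beta>0$.

Because the guarantee is simultaneous, it also covers adaptive sequences of requests that delete at most $k$ features in total.

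### 4.2 Proof Overview

The upper bound must turn information about random, mostly large, deletions into a guarantee for every small deletion. The first lemma shows that the surrogate is bounded on all sets and accurate on small ones.

**Lemma 4.3.** *Under (1) and Assumption 4.1, the function $f$ in (4) has degree at most $m$, and $\|f(R)\|\le2$ for every $R$. For $|T|\le k$,*
$$\|f(T)-A^{1/2}(\theta^{(T)}-\theta)\|\le\varepsilon/4 .$$

The second lemma is the main step. Few features can have a large score, and a small score rules out a large effect after any $k-1$ other deletions.

**Lemma 4.4.** *Let $m\ge48$, and let $f$ be any vector-valued function on subsets of a finite set, with degree at most $m$ and $\|f\|\le2$ everywhere. Its scores (5) are nonnegative and satisfy:*

*(a) $\sum_js_j\le50\,k\log m$;*

*(b) $\|\partial_jf(T)\|^2\le eKs_j$ whenever $|T|\le k-1$ and $j\notin T$.*

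Bounded scalar functions of low degree are known to be close, on average, to functions of few variables [DFKO07]. Here we need a vector-valued statement that holds at every sparse input. Part (a) uses the Markov inequality argument of Nisan and Szegedy [NS94]. Part (b) extrapolates the biased Fourier coefficients to $p=0$. Random deletions are also used to guard against worst-case failures in graph spanners [DK11].

Together, the lemmas give a set $H$ with $|H|\le h$ such that
$$\|\theta^{(T)}-\theta^{(T\cap H)}\|_A\le3\varepsilon/4\qquad\text{for all }|T|\le k. \tag{9}$$
The lower bounds use the construction in Section 5. Full proofs are in the Appendix.

### 4.3 Implementation

**Algorithm 1: Partial correction**

*Encoder, given $(X,y)$ and a failure probability $\delta\le1/3$:*

1. Compute $\theta$ and $P$. If $h\ge d$, set $H=[d]$ and go to step 4.
2. Estimate each $s_j$ by an average $\hat s_j$ over $\lceil C\tau^{-2}\log(2d/\delta)\rceil$ independent draws of $(p,R,R')$.
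3. Set $H=\{j:\hat s_j\ge3\tau/4\}$. If $|H|>h$, declare failure.
4. Let $\zeta=\varepsilon/(60\kappa^2\sqrt k)$. Round the entries of $\theta$ and $P_{\cdot H}$ towards zero to multiples of $\zeta/\sqrt d$. Store $H$ and the results $\tilde\theta$, $\tilde P_{\cdot H}$.

*Decoder, given $T$:*

5. With $U=T\cap H$, compute $\tilde\theta-\tilde P_{\cdot U}(\tilde P_{UU})^{-1}\tilde\theta_U$.
6. Set the coordinates in $T$ to zero and return the result.

Sampling occurs only when $h<d$, and then both $m$ and $1/\tau$ are at most $d$. The encoder therefore uses $\mathrm{poly}(n,d,\log(\kappa/\varepsilon),\log(1/\delta))$ arithmetic operations in every regime. The decoder uses $O(dk+k^3)$ arithmetic operations on the stored entries.

## 5 Hard Instances

We build a data set in which a request routes the residual from the root of a tree to a chosen leaf. The coefficients of the reduced model then reveal a vector hidden at that leaf.

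### 5.1 Switches

The samples are the vertices of $J$ identical rooted trees of depth $t\ge1$. Internal vertices at the same depth have the same number of children, which is at least two. Let $N$ be the total number of leaves, and let $g^2=\kappa/2$.

Each internal vertex has a *switch*, which is a group of columns supported on that vertex and its children. Within a switch, we label the parent $0$, write $L$ for the number of children, and write $\mathbf e_v$ for the coordinate vector of a vertex. A forest uses one of two types throughout.

**Type A.** For each child $v$, there is a column
$$g\Big(\mathbf e_v-\frac1L\sum_{\text{children }v'}\mathbf e_{v'}+\frac1L\mathbf e_0\Big).$$
To *open* the switch towards $v$, delete this one column.

**Type B.** Here $L+1=2^b$, and the children are labelled by the nonzero elements of $\mathbb F_2^b$. For each $z\in\mathbb F_2^b$, there is a column
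$$g\,2^{-b/2}\sum_{v\in\mathbb F_2^b}(-1)^{\langle v,z\rangle}\mathbf e_v .$$
To open the switch towards $v$, delete the $(L+1)/2$ columns with $\langle v,z\rangle=0$.

Type A uses a single deletion but weakens the signal as $L$ grows. Type B uses more deletions, and its attenuation does not depend on $L$.

If all fan-outs are at most $\bar L$, set $\xi=\sqrt{\kappa/(6\bar L)}$ for type A and $\xi=\sqrt\kappa/2$ for type B. Let $Z$ be the matrix of all switch columns, with the rows of roots and leaves divided by $\sqrt\xi$. Let $y$ equal $1/\sqrt J$ on each root and zero elsewhere. For a leaf $i$, the request $T_i$ opens every switch on the path to $i$.

**Lemma 5.1.** *Suppose $\xi\ge1$ and $\omega_0,\omega_1\in[0,1]$. Let $S$ be the set of switch columns outside $T_i$, and let*
$$r=(I+\omega_0D_{\rm roots}+\omega_1D_{\rm leaves}+Z_SZ_S^\top)^{-1}y .$$
*Then $r_{\rm leaves}=\sigma_i\phi_i$, where $\phi_i\in\mathbb R^N$ is a unit vector, and*
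$$\sigma_i\ge\frac{e^{-2t/\xi}}{30\sqrt J},\qquad \sum_{i=1}^N\phi_i\phi_i^\top\preceq2I .$$
*If no column is deleted, then $r_{\rm leaves}=0$.*

### 5.2 Hidden Vectors

We complete $Z$ to a matrix $X$ with $d$ columns by adding *payload* columns. These vanish outside the leaves, and on the leaves they form a matrix $V$ with $VV^\top=I_N$. The residuals for the requests $T_i$ do not depend on $V$, but the payload coefficients do. This gives the following bound.

**Proposition 5.2.** *Under Assumption 4.1, let $J,t\ge1$ and $\bar L\ge2$ be integers satisfying one of the following:*

*(A) $\bar L\le\kappa/6$ and $t\le k$, with $\xi=\sqrt{\kappa/(6\bar L)}$;*

*(B) $\bar L+1$ is a power of two and $t(\bar L+1)/2\le k$, with $\xi=\sqrt\kappa/2$.*

*If $180\sqrt J\,e^{2t/\xi}\varepsilon\le1$, then*
$$M(d,k,\kappa,\varepsilon)\ge\frac d{100}\min\Big\{\frac d{24},\,J\bar L^{\,t}\Big\}.$$
*This holds with the norm restriction and side information stated in Theorem 4.2.*

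## 6 Discussion and Extended Applications

Theorem 4.2 shows that, in the worst case, storing a suitable part of the inverse Hessian is close to the best possible use of memory. We have not determined the optimal constant in the exponent in (7), and our upper bounds are specific to quadratic losses. We close with two extensions.

### 6.1 Deleting Samples

Suppose now that a request names at most $k$ samples and supplies their rows and labels, as in [SAKS21]. Call the data admissible if $\|y\|\le1$ and every submatrix of at most $k$ rows has squared operator norm at most $\kappa$. The range $\kappa\ge12$ allows the deleted samples to have high leverage. The goal is again to return the retrained parameters within distance $\varepsilon$.

**Theorem 6.1.** *Under Assumption 4.1, the optimal memory for sample deletion, over data sets with $n\le2^d$, satisfies (7) and (8) with $\log(k\kappa/\varepsilon)$ replaced by $\log(d\kappa/\varepsilon)$.*

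### 6.2 Certified Removal

Suppose $\mathcal N(0,\sigma^2I)$ noise is added to the retained coordinates of both $\hat\theta$ and $\theta^{(T)}$. Whenever (2) holds, the two resulting distributions have Kullback–Leibler divergence at most $\varepsilon^2/(2\sigma^2)$. This is the usual passage from parameter accuracy to certified removal [SAKS21]. The certificate concerns the released model. The stored summary may still contain information about the deleted features.

## Appendix A: Supporting Lemmas and Proofs

### A.1 Supporting Lemmas

We use the following standard facts. See [Riv90] for (i) and (ii), and [Sze75, Chapter IV] for (iii).

**Lemma A.1.**

*(i) We have $|\mathsf T_m|\le1$ on $[-1,1]$, and $\mathsf T_m$ is increasing on $[1,\infty)$. For $0<a<1$, $\mathsf T_m(\frac{1+a}{1-a})\ge\frac12e^{2m\sqrt a}$.*

*(ii) (Markov.) If a polynomial of degree at most $D$ maps $[0,1]$ into $[0,b]$, then its derivative is at most $D^2b$ in absolute value on $[0,1]$.*

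*(iii) For an integer $l\ge0$, the orthonormal polynomials $\pi_0,\pi_1,\dots$ for the weight $(p(1-p))^l$ on $[0,1]$ satisfy*
$$\pi_i(0)^2=\frac{(2i+2l+1)(i+2l)!}{i!\,(l!)^2}.$$

*(iv) If $U$ is uniform on the unit sphere of a $D$-dimensional subspace, then $\mathbb Ee^{\langle U,x\rangle}\le e^{\|x\|^2/(2D)}$ for every $x$.*

*(v) If $\mathbb Ee^{xY_i}\le e^{x^2\nu/2}$ for all real $x$ and $i=1,\dots,b$, then $\mathbb E\max_iY_i\le\sqrt{2\nu\log b}$.*

**Lemma A.2.** *Let $0\le l<m$ and $c_l=m^{2l+2}/(l!\,(l+1)!)$. Every vector-valued polynomial $\psi$ of degree at most $m-1-l$ satisfies*
$$\|\psi(0)\|^2\le c_l\int_0^1(p(1-p))^l\|\psi(p)\|^2\,dp .$$

*Proof.* Expand each coordinate of $\psi$ in the basis $\pi_i$. By Cauchy–Schwarz, the inequality holds with constant $\sum_{i\le m-1-l}\pi_i(0)^2$. Induction on $D$ gives
$$\sum_{i=0}^D\pi_i(0)^2=\frac{(D+l+1)(D+2l+1)!}{D!\;l!\,(l+1)!},$$
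using the identity $(D+l+1)(D+2l+1)-D(D+l)=(l+1)(2D+2l+1)$. For $D=m-1-l$, the sum equals
$$\frac{m\prod_{i=-l}^{l}(m+i)}{l!\,(l+1)!}\le c_l. \qquad\square$$

### A.2 Missing Proofs

#### A.2.1 Proof of Proposition 3.2

The vector $v=\theta-P_{\cdot R}(P_{RR})^{-1}\theta_R$ vanishes on $R$, and $A(v-\theta)$ is supported on $R$. These are the optimality conditions for the projection, so $v=\theta^{(R)}$. Since zero is feasible, $\|\theta^{(R)}-\theta\|_A\le\|\theta\|_A\le1$.

We have $P\preceq I$. Also, $(P_{RR})^{-1}$ is a Schur complement of $A$, so $(P_{RR})^{-1}\preceq A_{RR}\preceq(1+\kappa)I$ when $|R|\le k$. $\square$

#### A.2.2 Proof of Lemma 4.3

Both $W_R$ and $D_R$ are linear in the indicator of $R$, so $f$ has degree at most $m$.

Let $\Delta_R=A^{1/2}(\theta^{(R)}-\theta)$. Because $D_R\theta^{(R)}=0$, we have $W_R\Delta_R=-P^{1/2}D_R\theta$. Hence
$$f(R)=q(W_R)W_R\Delta_R=(I-\chi(W_R))\Delta_R .$$
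The spectrum of $W_R$ lies in $[0,1]$, where $|\chi|\le1$ by Lemma A.1(i). Since $\|\Delta_R\|\le1$, we get $\|f(R)\|\le2$.

Now let $|T|\le k$. By (3), $\Delta_T$ lies in the range of $P^{1/2}D_T$, which is the range of $W_T$. The nonzero eigenvalues of $W_T$ are those of $P_{TT}$, so they lie in $[a,1]$. Therefore
$$\|f(T)-\Delta_T\|\le\max_{[a,1]}|\chi|\le2e^{-2m/\sqrt{1+\kappa}}\le2\varepsilon^{1.9}\le\varepsilon/4 . \qquad\square$$

#### A.2.3 Proof of Lemma 4.4

Expand the multilinear extension of $f$ around $(p,\dots,p)$:
$$f(z)=\sum_U\psi_U(p)\prod_{i\in U}(z_i-p).$$
Here $\psi_U$ is a polynomial of degree at most $m-|U|$, and it is zero for $|U|>m$. It follows that
$$\partial_jf(z)=\sum_{U\not\ni j}\psi_{U\cup\{j\}}(p)\prod_{i\in U}(z_i-p). \tag{10}$$

Put $\nu=p(1-p)$ and $\gamma=1-1/k$, with the convention $0^0=1$. Given $p$, the pairs of membership indicators of $R$ and $R'$ are independent across features. Each indicator has variance $\nu$, and each pair has covariance $\gamma\nu$. Consequently,
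$$\sum_U\nu^{|U|}\|\psi_U(p)\|^2=\mathbb E\big[\|f(R)\|^2\mid p\big]\le4,$$
and
$$s_j=\int_0^1s_j(p)\,dp,\qquad s_j(p)=\sum_{U\not\ni j}(\gamma\nu)^{|U|}\|\psi_{U\cup\{j\}}(p)\|^2\ge0. \tag{11}$$

*Part (a).* For $l\ge1$, we have $l\gamma^{l-1}\le1+\gamma+\dots+\gamma^{l-1}\le k$. Thus, for $0<p<1$,
$$\sum_js_j(p)=\sum_{U\ne\emptyset}|U|(\gamma\nu)^{|U|-1}\|\psi_U(p)\|^2\le\frac{4k}{\nu}. \tag{12}$$

We need a second bound near the endpoints. Fix a Boolean vector $z$, and let $z^x$ be obtained by flipping each bit independently with probability $x$. The function $x\mapsto\mathbb E\|f(z^x)-f(z)\|^2$ is a polynomial of degree at most $2m$, and it maps $[0,1]$ into $[0,16]$. Its derivative at zero is $\sum_j\|\partial_jf(z)\|^2$. By Lemma A.1(ii), this sum is at most $64m^2$. Replacing $\gamma$ by $1$ in (11) gives
$$\sum_js_j(p)\le\sum_j\mathbb E\big[\|\partial_jf(R)\|^2\mid p\big]\le64m^2. \tag{13}$$

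Integrate (12) over $[m^{-2},1-m^{-2}]$ and (13) over the rest of $[0,1]$. Since $m\ge48$,
$$\sum_js_j\le16k\log m+128\le50k\log m .$$

*Part (b).* Taking $p=0$ in (10) gives
$$\partial_jf(T)=\sum_{U\subseteq T,\ |U|<m}\psi_{U\cup\{j\}}(0).$$
With sums over the same sets $U$, Cauchy–Schwarz and Lemma A.2 give
$$\|\partial_jf(T)\|^2\le\Big(\sum_Uc_{|U|}\Big)\sum_U\frac{\|\psi_{U\cup\{j\}}(0)\|^2}{c_{|U|}}\le K\sum_U\int_0^1\nu^{|U|}\|\psi_{U\cup\{j\}}(p)\|^2\,dp .$$
Each such $U$ has $\gamma^{|U|}\ge\gamma^{k-1}\ge1/e$. By (11), the last expression is at most $eKs_j$. $\square$

#### A.2.4 Proof of Lemma 5.1

Write $r_v=\sqrt\xi\,u_v$ at roots and leaves, and $r_v=u_v$ elsewhere. Then $u$ is the unique minimizer of
$$\sum_vG_vu_v^2+\sum_{w}\langle w,u\rangle^2-2\sqrt{\xi/J}\sum_{\text{roots }v}u_v. \tag{14}$$
Here $w$ ranges over the retained switch columns before their rows are rescaled. The weight $G_v$ is $(1+\omega_0)\xi$ at roots, $(1+\omega_1)\xi$ at leaves, and $1$ elsewhere. We reduce (14) to the energy of a resistor network on a path.

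*Intact switches.* For an intact switch of type A,
$$\sum_www^\top=g^2\big(\Pi+\mathbf e_0\mathbf e_0^\top/L\big),$$
where $\Pi$ projects onto the vectors that are supported on the children and sum to zero. For type B, the sum is $g^2$ times the identity on the parent and children. In neither case is there a cross term between parent and child.

It follows that the children of intact switches interact only with their siblings. They have no linear term in (14), so $u$ vanishes on them. This proves the last claim of the lemma. The roots of the other trees are decoupled as well. It remains to consider the path to leaf $i$ and the siblings of its non-root vertices.

*An open switch of type B.* Suppose the switch is opened towards $v$. The $(v',v'')$ entry of $\sum_www^\top$ is
$$g^22^{-b}\sum_z\frac{1-(-1)^{\langle v,z\rangle}}2(-1)^{\langle v'+v'',z\rangle}=\frac{g^2}2\big(\mathbf 1\{v'=v''\}-\mathbf 1\{v'+v''=v\}\big).$$
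The other children are decoupled from the path and have value zero. The switch therefore contributes $(u_0-u_v)^2/\rho$, with $\rho=2/g^2=\xi^{-2}$.

*An open switch of type A.* By symmetry and uniqueness, the $L-1$ children off the path have a common value $x$. Each retained column has $\langle w,u\rangle=g(x+u_0-u_v)/L$.

Each off-path child also contributes a term $G'x^2$. If the child is a leaf, $G'$ is the leaf weight. Otherwise, its own intact switch gives $G'\ge g^2/\bar L$. Minimizing over $x$,
$$\min_x\,(L-1)\Big[\frac{g^2}{L^2}(x+u_0-u_v)^2+G'x^2\Big]=\frac{(u_0-u_v)^2}{\rho},\qquad \rho=\frac{L^2/g^2+1/G'}{L-1}.$$
Since $L^2/(L-1)\le2\bar L$, we have $\rho\le3\bar L/g^2=\xi^{-2}$ above the last level. At the last level, $\rho\le\xi^{-2}+1/G'$.

*The path.* Number the path vertices $0,\dots,t$ from the root. For either type, we are left with
$$\sum_{j=0}^tG_ju_j^2+\sum_{j=1}^t\frac{(u_{j-1}-u_j)^2}{\rho_j}-2\sqrt{\xi/J}\,u_0 ,$$
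where $\rho_j\le\xi^{-2}$ for $j<t$, and $\rho_t\le\xi^{-2}+1/G_t$. With $Q_j=\sum_{l\ge j}G_lu_l$, the optimality conditions are
$$u_{j-1}=u_j+\rho_jQ_j,\qquad Q_{j-1}=Q_j+G_{j-1}u_{j-1},\qquad Q_0=\sqrt{\xi/J}.$$
All these quantities are positive multiples of $u_t$, so $u_t>0$. Moreover, $Q_t\le2\xi u_t$ and $u_{t-1}\le4u_t$.

If $t=1$, this gives $Q_0\le10\xi u_t$. Otherwise, let $\Phi_j=\max\{u_j,Q_j/\xi\}$. The recursion gives
$$\Phi_{t-1}\le6u_t,\qquad \Phi_{j-1}\le(1+1/\xi)^2\Phi_j\quad(2\le j\le t-1),\qquad u_0\le2\Phi_1,\qquad Q_0\le5\xi\Phi_1 .$$
In both cases, $Q_0\le30\,\xi e^{2t/\xi}u_t$. Hence
$$r_i=\sqrt\xi\,u_t\ge\frac{e^{-2t/\xi}}{30\sqrt J}.$$

*The leaf vector.* For type B, $r_{\rm leaves}=r_i\mathbf e_i$, and we take $\phi_i=\mathbf e_i$.

For type A, adding a constant to $u$ on leaf $i$ and its siblings changes no term $\langle w,u\rangle$. At the minimizer, these values therefore sum to zero. The siblings have equal values, so $r_{\rm leaves}$ is a positive multiple of $\phi_i=\sqrt{L/(L-1)}\,\Pi\mathbf e_i$, where $\Pi$ and $L$ belong to the last switch. Summing $\phi_i\phi_i^\top$ over this sibling group gives $\frac L{L-1}\Pi\preceq2I$, and different groups have disjoint supports.

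In both cases, $\sigma_i=\|r_{\rm leaves}\|\ge r_i$. $\square$

#### A.2.5 Proof of Proposition 5.2

*Size of the forest.* Start with one tree of depth one and the smallest permitted fan-out, which is $2$ for type A and $3$ for type B. Raise the fan-out of the last level through its permitted values up to $\bar L$, then add a level with the smallest fan-out, and continue to depth $t$. Finally, add trees one at a time up to $J$.

Each step multiplies the number of leaves by at most $3$. As $d/8\ge3$, some forest in this sequence has
$$\min\{d/24,\,J\bar L^{\,t}\}\le N\le d/8 .$$
Use this forest with the given $\xi$. Its depth and number of trees are at most $t$ and $J$. Thus $|T_i|\le k$, and Lemma 5.1 gives $\sigma_i\ge6\varepsilon$.

The forest has at most $2N$ vertices and $3N$ switch columns. The number $d'$ of payload columns therefore satisfies $d'-N\ge d/2$. Draw $V\in\mathbb R^{N\times d'}$ uniformly among matrices with orthonormal rows.

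*Admissibility.* Each intact switch satisfies $\sum_www^\top\preceq g^2I$ on its vertices, and rescaling rows by $\xi^{-1/2}$ preserves this bound. A vertex belongs to at most two switches, and a leaf belongs to one. Hence $XX^\top=ZZ^\top+D_{\rm leaves}\preceq\kappa I$.

*Reduced models.* If $S'$ is the set of all retained columns, the ridge residual is $r=(I+X_{S'}X_{S'}^\top)^{-1}y$, and the retained coefficients are $X_{S'}^\top r$. Apply Lemma 5.1 with $(\omega_0,\omega_1)=(0,1)$. The payload block of $\theta^{(T_i)}$ is $\sigma_iV^\top\phi_i$, where $V^\top\phi_i$ is a unit vector and $\phi_i$ does not depend on $V$.

The full model has payload block zero, and its other coefficients do not depend on $V$. Neither do $y$ and the deleted columns. The side information is therefore constant as $V$ varies.

*Counting.* Let $\hat z_i$ be the payload block returned on request $T_i$, normalized to unit length. If that block is zero, use a fixed unit vector. When (2) holds, the angle between $\hat z_i$ and $V^\top\phi_i$ is acute and has sine at most $1/3$. Its cosine is then at least $0.94$. Averaging over $V$ and the scheme's randomness,
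$$\mathbb E\langle V,\Psi\rangle\ge N\big(\tfrac23\cdot0.94-\tfrac13\big)\ge\frac N4,\qquad \Psi=\sum_i\phi_i\hat z_i^\top .$$

Fix the scheme's random bits, which are independent of $V$. Then $\Psi$ is a function of the stored string, so it takes at most $2^M$ values. By Lemma 5.1, each value has $\|\Psi\|_F^2\le2N$.

Given the preceding rows, each row of $V$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For any one fixed value of $\Psi$, applying Lemma A.1(iv) row by row gives
$$\mathbb Ee^{x\langle V,\Psi\rangle}\le e^{x^2\|\Psi\|_F^2/d}\le e^{2x^2N/d}.$$
Lemma A.1(v) now gives $N/4\le\sqrt{8NM\log2/d}$. Hence $M\ge Nd/100$. $\square$

#### A.2.6 Proof of the Main Theorem (Theorem 4.2)

Write $B=\binom{k+m}k$ and $\ell=\log(1/\varepsilon)$. Assumption 4.1 implies $m\ge48$.

*Choice of $H$.* If $H=[d]$, then (9) is trivial. Otherwise, the random inner products in (5) lie in $[-16,16]$. By Hoeffding's inequality, $|\hat s_j-s_j|\le\tau/4$ for all $j$ with probability at least $1-\delta$.

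On this event, $s_j\ge\tau/2$ for $j\in H$, so $|H|\le h$ by Lemma 4.4(a). Also, $s_j<\tau$ for $j\notin H$. Adding the elements of $T\setminus H$ one at a time and using Lemma 4.4(b),
$$\|f(T)-f(T\cap H)\|\le k\sqrt{eK\tau}=\varepsilon/4 .$$
Two applications of Lemma 4.3 give (9).

*Rounding.* Each stored vector has norm at most $1$ and rounding error at most $\zeta$. Put $\eta=\sqrt k\,\zeta$, so that $\|\tilde P_{\cdot U}-P_{\cdot U}\|_{\rm op}\le\eta\le1/(4\kappa)$. Since $\|(P_{UU})^{-1}\|_{\rm op}\le2\kappa$, the matrix $\tilde P_{UU}$ is invertible, and
$$\|(\tilde P_{UU})^{-1}\|_{\rm op}\le4\kappa,\qquad \|(\tilde P_{UU})^{-1}-(P_{UU})^{-1}\|_{\rm op}\le8\kappa^2\eta .$$
The vector in step 5 thus differs from $\theta^{(U)}$ by at most
$$\zeta+4\kappa\eta+8\kappa^2\eta+2\kappa\zeta\le15\kappa^2\eta=\varepsilon/4 .$$
By (9) and $A\succeq I$, it is within $\varepsilon$ of $\theta^{(T)}$. Step 6 cannot increase this distance.

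*Memory.* After division by $\zeta/\sqrt d$, a stored vector is an integer vector of $\ell_1$ norm at most $d/\zeta$. Encode an integer $x$ with $O(\log(2+|x|))$ bits. By concavity, each vector takes $O(d\log(1/\zeta))$ bits. The set $H$ takes $d$ bits. Hence
$$M\le C\,d\min\{d,h\}\log(k\kappa/\varepsilon),\qquad h=1600e\,k^3K\log m/\varepsilon^2 .$$
The bound $K\le m^2(1+m^2)^{k-1}\le(2m^2)^k$ gives the upper bound in (8).

For (7), note that $m^l/l!\le\binom{m+l}l\le B$ for $l\le k$. Vandermonde's identity gives $\sum_{l\le m}\binom kl\le B$. Hence $K\le mB^3$. As $k,m\le B$, we obtain $h\le CB^8/\varepsilon^2\le C\Gamma^8$.

*Lower bound in (8).* Let $J=\lfloor(1400\varepsilon)^{-2}\rfloor$. The accuracy condition of Proposition 5.2 holds whenever $t\le\xi$. Case (A) with $t=1$ and $\bar L=2$ gives
$$M\ge c\,d\min\{d,\varepsilon^{-2}\}. \tag{15}$$
This suffices if $\kappa<12k^2$. Otherwise, use case (A) with $t=k$ and $\bar L=\lfloor\kappa/(6k^2)\rfloor$. Then $\xi\ge k$ and $\bar L\ge\max\{2,\kappa/(12k^2)\}$, which gives the claim.

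*Lower bound in (7).* Take $J=1$. Since $180\sqrt\varepsilon\le1$, the accuracy condition holds whenever $t\le\xi\ell/4$. We will choose parameters such that
$$\log B\le C(t\log\bar L+\ell). \tag{16}$$
Then $\max\{\bar L^{\,t},\varepsilon^{-2}\}\ge\Gamma^c$, and Proposition 5.2 together with (15) completes the proof.

Suppose first that $k\ge m$. Use case (B) with $t=\lfloor m/10\rfloor$, and let $\bar L+1$ be the largest power of two not exceeding $2k/t$. Then
$$m/20\le t\le(m-1)/8\le\xi\ell/4,\qquad \bar L\ge9k/m .$$
Since $B\le(2ek/m)^m\le\bar L^{\,20t}$, inequality (16) holds.

Suppose next that $k<m$. Use case (A) with
$$t=\min\{k,\lfloor m/16\rfloor\},\qquad \bar L=\Big\lfloor\min\Big\{\Big(\frac m{11t}\Big)^2,\frac\kappa6\Big\}\Big\rfloor .$$
Then $k/32\le t\le k$ and $\bar L\ge2$. The accuracy condition holds because
$$\frac{\xi\ell}4\ge\frac{m-1}{4\sqrt6}\cdot\frac{11t}m\ge t .$$
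Furthermore, $\log B\le k\log(2em/k)\le32\,t\log(2em/t)$.

If the first term attains the minimum defining $\bar L$, then $m/t\le11\bar L$, and (16) follows. Otherwise $\kappa\le12\bar L$. Using $m\le2\sqrt\kappa\,\ell$ and $t\log(\ell/t)\le\ell$, we get
$$t\log(2em/t)\le t\log(4e\sqrt\kappa)+t\log(\ell/t)\le C\,t\log\bar L+\ell ,$$
which again gives (16). $\square$

#### A.2.7 Proof of Theorem 6.1

*Upper bounds.* Let $A'=I+XX^\top$, $P'=(A')^{-1}$ and $\alpha=P'y$. The pair $(A',\alpha)$ satisfies (1), with samples as coordinates. Let $\alpha^{(T)}$ be the $A'$-orthogonal projection of $\alpha$ onto $\{v:v_T=0\}$. On the retained samples $S$ it equals $(A'_{SS})^{-1}y_S$, so the retrained model is $X^\top\alpha^{(T)}$.

The proof of (9) uses only (1) and does not depend on the number of coordinates. With exact scores, it gives a set $H$ of at most $h$ samples such that
$$\|X^\top\alpha^{(T)}-X^\top\alpha^{(T\cap H)}\|\le\|\alpha^{(T)}-\alpha^{(T\cap H)}\|_{A'}\le3\varepsilon/4 .$$
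By Proposition 3.2, for every $U$,
$$X^\top\alpha^{(U)}=\theta-(X^\top P')_{\cdot U}(P'_{UU})^{-1}\alpha_U. \tag{17}$$

If $h<d$, store the indices in $H$, together with $\theta$, $\alpha_H$, and the columns of $(X^\top P')_{\cdot H}$ and $P'_{HH}$. Each index takes at most $d$ bits. Each vector has norm at most $1$ and dimension at most $d$. The rounding and memory bounds of Section A.2.6 apply to (17) with $U=T\cap H$.

If $h\ge d$, store $\theta$ and $P$, and use (17) with $U=T$. The identities
$$X^\top P'=PX^\top,\qquad P'=I-XPX^\top,\qquad \alpha=y-X\theta$$
show that its terms can be computed from the supplied rows and labels. These computations amplify operator-norm errors by at most $\kappa$. The same perturbation bounds then show that $O(\log(d\kappa/\varepsilon))$ bits per entry suffice.

*Lower bounds.* Transpose the construction of Section 5. The parameter is now a pair $(r,z)$, where $r$ is indexed by the vertices of the forest and $z$ holds the remaining $d'$ coordinates. There are three kinds of samples:

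- each column of $Z$, acting on $r$, with label $0$;
- the vector $\mathbf e_v$ for each root $v$, with label $1/\sqrt J$;
- the vector $(\mathbf e_i,-V_{i\cdot})$ for each leaf $i$, with label $0$.

Choose $N\le d/8$ as before. There are at most $5N\le d$ samples, and $d'-N\ge d/2$. The squared norm of the design applied to $(r,z)$ is at most
$$\|Z^\top r\|^2+\|r_{\rm roots}\|^2+2\|r_{\rm leaves}\|^2+2\|z\|^2\le\kappa(\|r\|^2+\|z\|^2),$$
so the data are admissible.

With $y$ as in Section 5, the objective after request $T_i$ is
$$\|Z_S^\top r\|^2+\|D_{\rm roots}r-y\|^2+\|r_{\rm leaves}-Vz\|^2+\|r\|^2+\|z\|^2 .$$
Minimizing over $z$ gives $z=V^\top r_{\rm leaves}/2$, and the two terms involving $z$ then sum to $\|r_{\rm leaves}\|^2/2$. Thus $r$ is the vector of Lemma 5.1 with $(\omega_0,\omega_1)=(1,\tfrac12)$.

The payload block is $(\sigma_i/2)V^\top\phi_i$, with $\sigma_i/2\ge3\varepsilon$, and the deleted samples do not depend on $V$. The counting argument of Section A.2.5 applies unchanged, so Proposition 5.2 holds for sample deletion. The parameter choices of Section A.2.6 give both lower bounds. $\square$
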